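# An $\tilde O(n^{-1/6})$ normal approximation for the minimum-weight limited-capacity many-to-many matching with exponential weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(A\cup B,E)$ be a complete bipartite graph on $n$ vertices whose edge weights are independent exponential variables of mean one. A *limited-capacity many-to-many matching* (LCMM) is an edge set in which every vertex $v$ has degree between $1$ and a given capacity $Cap(v)$. We prove that the minimum weight of an LCMM is asymptotically normal, uniformly over the sizes of the two parts and over all capacities for which an LCMM exists. The worst-case Kolmogorov distance from the normal law is $n^{-1/6}$, up to polylogarithmic factors in both directions. The proof rests on an exact description of the law of the minimum weight by one Poisson clock per vertex.

## 1 Introduction

Let $G=(A\cup B,E)$ be a bipartite graph with $|A|=s$, $|B|=t$ and $s+t=n$. A *many-to-many matching* is an edge set that meets every vertex. Given positive integers $Cap(v)$, it is a *limited-capacity many-to-many matching* (LCMM) if $deg(v)\le Cap(v)$ for all $v$. Perfect matchings, many-to-one matchings and edge covers are special cases. When $G$ is complete, an LCMM exists exactly when $s\le\sum_{b\in B}Cap(b)$ and $t\le\sum_{a\in A}Cap(a)$, and we call such capacities *feasible*. Rajabi-Alni and Minaei-Bidgoli [14] gave an $O(n^3)$ time algorithm for a minimum weight LCMM with non-negative weights. It covers the larger part first and the other part second.

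Suppose that $G$ is complete and that its weights are independent exponential variables of mean one. Denote by $C$ the minimum weight of an LCMM. We ask whether some choice of capacities can keep $C$ from being asymptotically normal and, if not, how much the capacities can slow the convergence.

For perfect matchings, Aldous [2] proved that $\mathbb EC\to\pi^2/6$, and the exact mean was established in [11, 13]. Hessler and Wästlund [7] found the limit for edge covers through flow problems with a prescribed number of edges; see also [9]. Khandwawala [8] found the limit for many-to-one matchings. Cao [4] proved a central limit theorem for edge covers of the complete graph. Recently, Wästlund [16] gave a recursion for the moment generating function of the assignment cost, and Mordant [12] proved a central limit theorem for perfect matchings with uniform weights. To our knowledge, no limit law is known for general capacities.

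Write $d_K(X)$ for the Kolmogorov distance between $X$ and the normal law with the same mean and variance. In this paper, we prove that for an absolute constant $\kappa$ and all large $n$,
$$n^{-1/6}\log^{-\kappa}n\ \le\ \sup d_K(C)\ \le\ n^{-1/6}\log^{\kappa}n,$$
where the supremum is over all $s+t=n$ and all feasible capacities. So normality needs no further assumption, but the usual rate $n^{-1/2}$ fails. One vertex of large capacity is enough to cause this. We also determine the variance up to polylogarithmic factors.

The nesting of optimal solutions, the urn processes and the extra vertex of vanishing rate are ideas of Buck, Chan and Robbins [3], Wästlund [15, 16], and Hessler and Wästlund [7]. We first adapt their recursion to solutions whose size is not prescribed. We then solve it by an explicit integral and analyze that integral in two steps, parallel to those of [14].

## 2 Preliminaries

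An event is *negligible* if its probability is $O(n^{-p})$ for every fixed $p$. We write $X\prec Y$, or $X=\tilde O(Y)$, if $|X|\le Y\log^\kappa n$ outside a negligible event. The absolute constant $\kappa$ may change from line to line. All bounds are uniform in $s$, $t$, the capacities, and all indices and times. The variables we estimate have moments bounded by powers of $n$, so negligible events do not affect our moment estimates.

A *clock* is a Poisson process on $[0,\infty)$, and its points are *rings*. For a function $F$ of independent clocks of rates $\gamma_v$, let $F^{v,x}$ be its value after a ring of $v$ is added at time $x$. We use the following facts.

- *Mecke's formula* [10]: $\mathbb E\sum_{\text{rings }(v,x)}F(v,x)=\sum_v\gamma_v\int\mathbb EF^{v,x}(v,x)\,dx$ for $F\ge0$.
- *The Poincaré inequality* [10]: $\operatorname{Var}F\le\sum_v\gamma_v\int\mathbb E(F^{v,x}-F)^2dx$.
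- *Harris' inequality* [10]: decreasing functions are non-negatively correlated. Applied to $cF+H$ and $cF-H$, it gives
$$|H^{v,x}-H|\le c\,(F-F^{v,x})\ \text{ for all }v,x\quad\Longrightarrow\quad\operatorname{Var}H\le c^2\operatorname{Var}F.\tag{1}$$
- *The Berry–Esseen theorem* [5]: a sum of independent centered variables $\Lambda_v$ with total variance $\sigma^2$ has $d_K=O(\sum_v\mathbb E|\Lambda_v|^3/\sigma^3)$.
- *Esseen's inequality* [5]: if $X$ is centered with variance $\sigma^2$, then for every $\theta_0>0$,
$$d_K(X)=O\Big(\frac1{\theta_0\sigma}+\int_0^{\theta_0}\big|\mathbb Ee^{i\theta X}-e^{-\theta^2\sigma^2/2}\big|\frac{d\theta}{\theta}\Big).$$
- *Hardy's inequality* [6]: $\sum_i(\sum_{j\ge i}a_j/j)^2\le4\sum_ia_i^2$.

We also need a standard martingale estimate.

**Lemma 1.** *Let $X$ be the final value of a square-integrable martingale that starts at $0$ and is a compensated sum of jumps at the rings of finitely many clocks. Let $V$ be its total predictable quadratic variation and $\sigma^2=\mathbb EV$. Then*
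$$\big|\mathbb Ee^{i\theta X}-e^{-\theta^2\sigma^2/2}\big|\le\tfrac12\theta^2\,\mathbb E|V-\sigma^2|+\tfrac16|\theta|^3\,\mathbb E\sum|\Delta X|^3.$$

*Proof.* The process $\exp(i\theta X_x-\theta^2(\sigma^2-V_x)^+/2)$ has modulus at most $1$. In its drift, the terms of order $\theta^2$ cancel while $V_x<\sigma^2$, and afterwards they total at most $\theta^2(V-\sigma^2)^+/2$. The Taylor remainder gives the last term. The final value differs from $e^{i\theta X}$ by at most $\theta^2(\sigma^2-V)^+/2$. ∎

Now we enlarge the class of problems. An *instance* $I$ has rates $\gamma_v>0$, integer bounds $0\le l_v\le u_v$, and integer allowances $p_A,p_B\ge0$. Each pair $(a,b)$ is joined by parallel edges whose weights form a Poisson process of rate $\gamma_a\gamma_b$, independently over the pairs. Sums over a set are written $l(B)$, $\gamma(O)$, and so on. For a non-negative integer vector $d$, let
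$$D_A(d)=\sum_{a\in A}(l_a-d_a)^+,\qquad S_A(d)=\sum_{a\in A}\min(d_a,u_a),$$
and define $D_B,S_B$ likewise. A vertex is *deficient* if $d_v<l_v$ and *unsaturated* if $d_v<u_v$.

A *solution* is an edge set whose degree vector satisfies $d\le u$, $D_A(d)\le p_A$ and $D_B(d)\le p_B$. Put $k=l(B)-p_B$. We assume that solutions exist, that is, $k\le u(A)$ and $l(A)-p_A\le u(B)$. The optimum is almost surely unique, and we denote its weight by $C(I)$. The LCMM is the case $\gamma=l=1$, $u=Cap$, $p_A=p_B=0$, where only the cheapest edge of each pair can be used.

For a vector $d$ on $A$ with $D_A(d)\le p$, let $[d]_p=\min(d,l)$ if $D_A(d)=p$, and $[d]_p=\min(d,u)$ otherwise. The *state* $\pi(I)$ is $[d]_{p_A}$, where $d$ lists the optimal degrees on $A$.

If $D_A(d)\le p_A+1$, the *open set* $O(d)\subseteq A$ is defined by three cases:

- if $D_A(d)=p_A+1$, it consists of the deficient vertices (the *tight* case);
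- if $D_A(d)\le p_A$ and $S_A(d)<k$, it consists of the unsaturated vertices (the *slack* case);
- otherwise it is empty.

For a function $g\ge0$ on states, let $Pg(d)$ be the mean of $g([d+\mathbf 1_a]_{p_A})$ when $a\in O(d)$ is chosen with probability $\gamma_a/\gamma(O(d))$. If $O(d)$ is empty, let $Pg(d)=g([d]_{p_A})$. Note that $Pg(d)$ depends only on $[d]_{p_A+1}$.

Let $B_u=\{b:u_b>0\}$ and $B_l=\{b:l_b>0\}$. For $b\in B_u$, the instance $I/b$ replaces $u_b,l_b,p_A$ by $u_b-1,(l_b-1)^+,p_A+1$.

**Lemma 2.** *For $b\in B_u$ and $m\ge0$, we have $C(I/b)\le C(I)$ and*
$$\mathbb E[C(I)^mg(\pi(I))]=\mathbb E[C(I)^mPg(\pi(I/b))].$$

*Proof.* A solution of $I$ becomes a solution of $I/b$ after deleting at most one edge at $b$. This gives the inequality.

Let $F'$ be the optimum of $I/b$, with degrees $d$ on $A$. If $D_A(d)\le p_A$, deleting any edge preserves the constraint on $A$. Minimality then gives $|F'|=k^+$ if $l_b=0$, and $|F'|=(k-1)^+$ otherwise. So if $O(d)$ is empty, then $l_b=0$ or $k\le0$, and $F'$ is also the optimum of $I$.

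For the other cases, direct each edge from $B$ to $A$ with capacity $1$. Add nodes $o,o_A,o_B$ and these arcs of weight zero:

- $a\to o_A$ and $a\to o$, of capacities $l_a$ and $u_a-l_a$, for $a\in A$;
- $o_B\to b'$ and $o\to b'$, of capacities $l_{b'}$ and $u_{b'}-l_{b'}$, for $b'\in B$;
- $o_A\to o$ and $o\to o_B$, uncapacitated, with lower bounds $l(A)-p_A$ and $k$.

The integer circulations represent the solutions of $I$. Those that carry one extra unit directly from $b$ to $o_A$ represent the solutions of $I/b$.

Take a solution $F_0$ of $I/b$ with nonempty open set $O$. Represent it by filling the arc of capacity $l_v$ first at every vertex, and let $\mathcal R$ be the residual network without the extra unit. Then $F_0$ is optimal exactly when $\mathcal R$ has no negative cycle. In that case, augmenting along a shortest path from $b$ to $o_A$ gives the optimum of $I$ [1, Chapter 9].

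Form $\mathcal R'$ by redirecting to $o_A$ every unused edge that ends in $O$. Every $a\in O$ reaches $o_A$ at weight zero. Also, $o_A$ reaches at weight zero both $o$ and every $a\in O$ of positive degree, while a vertex of $O$ of degree zero has arcs only to $o_A$ and $o$. Hence the redirection changes neither the existence of a negative cycle nor the distance from $b$ to $o_A$.

In the tight case, the arc $o_A\to o$ is at its lower bound, so only redirected edges enter $O\cup\{o_A\}$. In the slack case, $|F_0|=k-1$, so all flow leaving $o$ uses $o\to o_B$, which is at its lower bound. Then only redirected edges enter $O\cup\{o_A,o\}$. In both cases a shortest simple path in $\mathcal R'$ enters this set once, through a final redirected edge $e$. If $e$ originally ends at $a$, the new state is $[d+\mathbf 1_a]_{p_A}$, where $d$ lists the degrees of $F_0$.

Finally, fix $O$. Generate the edges at $O$ by first drawing their weights and their ends in $B$, and then choosing their ends in $O$ independently with probabilities $\gamma_a/\gamma(O)$. Condition on everything except these choices. For each of the countably many candidates $F_0$ with open set $O$, the event $F'=F_0$ depends only on the choices for the edges of $F_0$. On this event, the same is true of $C(I)$ and $e$. Since $e\notin F_0$, its end keeps its original distribution. ∎

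Let $I^\varepsilon$ arise from $I$ by adding to $A$ a *ghost* $a^*$ of rate $\varepsilon$ with both bounds equal to $1$, and increasing $p_A$ by $1$. On its states, let $g^*(d)=Pg(d|_A)$ if $d_{a^*}=1$, and $g^*(d)=0$ otherwise. Put $\mu_m(I,g)=\mathbb E[C(I)^mg(\pi(I))]$.

**Lemma 3.** *For every integer $m\ge0$, with the right side read as zero when $m=0$,*
$$\sum_{b\in B_u}\gamma_b\big(\mu_m(I,g)-\mu_m(I/b,Pg)\big)=m\lim_{\varepsilon\to0}\varepsilon^{-1}\mu_{m-1}(I^\varepsilon,g^*).\tag{2}$$

*Proof.* Write $C_b=C(I/b)$. By Lemma 2, the left side is
$$m\sum_b\gamma_b\,\mathbb E\int_0^{C(I)-C_b}(C_b+w)^{m-1}Pg(\pi(I/b))\,dw.$$
A solution of $I^\varepsilon$ is either a solution of $I$, or an edge $(a^*,b)$ together with a solution of $I/b$. Given the ordinary edges, the density for the optimum to use $(a^*,b)$ with weight $w<C(I)-C_b$ is
$$\varepsilon\gamma_b\exp\Big(-\varepsilon\sum_{b'\in B_u}\gamma_{b'}(C_b+w-C_{b'})^+\Big).$$
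Now apply monotone convergence. ∎

## 3 The minimum weight LCMM on random bipartite graphs

We first construct a variable with the law of $C(I)$. Give every vertex $v$ an independent clock of rate $\gamma_v$, with $N_v(x)$ rings up to time $x$. We abbreviate $S_B(N_B(y))$ to $S_B(y)$, and similarly for other functions of the clocks. For a vector $d$ on $A$, let
$$h_1(d,y)=D_A(d)-p_A-S_B(y),\qquad h_2(d,y)=D_B(y)-p_B-S_A(d),\qquad h=\max(h_1,h_2),$$
$$J_A(d)=\sum_ad_a\mathbf 1\{d_a\le l_a\},\qquad K_A(d)=\sum_ad_a\mathbf 1\{d_a\le u_a\}.$$
Evaluate $h_1$, $h_2$ and the clocks of $B$ at the first time $y$ with $h(d,y)\le0$, and put
$$r(d)=\begin{cases}K_A(d)/\gamma(\text{deficient vertices of }B)&\text{if }h_2=0,\\ J_A(d)/\gamma(\text{unsaturated vertices of }B)&\text{if }h_2<0=h_1,\\0&\text{otherwise.}\end{cases}$$
A denominator vanishes only if its numerator does, and we set $0/0=0$. Let $R(x)=\int_0^xr(N_A(x'))\,dx'$ and $\tilde C(I)=R(\infty)$. Let $T$ be the first $x$ with $h(N_A(x),0)\le0$, and let $\tilde\pi(I)=[N_A(T)]_{p_A}$.

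**Observation 1.** *Let $T'\le T$ be a stopping time with $h(N_A(T'),0)\le1$. Suppose that on $\{T'<T\}$ the variable $Y\ge0$ is determined by the clocks of $B$, by $T$, and by the rings before $T$. Then $\mathbb E[Yg(\tilde\pi(I))]=\mathbb E[Y\,Pg(N_A(T'))]$.*

Indeed, if $T'<T$, then $T$ is the first ring in $O(N_A(T'))$ after $T'$. The vertex that rings is chosen in proportion to its rate, independently of the listed data. If $T'=T$, the open set is empty.

**Lemma 4.** *The pairs $(C(I),\pi(I))$ and $(\tilde C(I),\tilde\pi(I))$ have the same law.*

*Proof.* Both pairs are zero if $u(B)=0$, and both weights have exponential tails. By induction on $m+u(B)$, it suffices to prove (2) for the second pair.

Let $b$ be the first vertex of $B_u$ to ring. Construct $\tilde C(I/b)$ from the same clocks on $A$ and from the clocks of $B$ after that ring. The two rates $r(d)$ agree unless $h(d,0)=0$. If $h(d,0)=0$, two cases arise:

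- *Type 2:* $h_2(d,0)=0$. The rate for $I$ is $K_A/\gamma(B_l)$. The rate for $I/b$ is zero if $b\in B_l$, and is the same as for $I$ otherwise.
- *Type 1:* $h_2(d,0)<0$. The rate for $I$ is $J_A/\gamma(B_u)$, and the rate for $I/b$ is zero.

Times of type 2 precede times of type 1, so $\tilde C(I/b)$ is an initial part of the integral $\tilde C(I)$.

Let $T'$ be the time $T$ of the instance $I/b$. If $T'<T$, the rate for $I/b$ vanishes from time $T$ on. This is clear for $b\in B_l$. For $b\notin B_l$, we have $h_2\le0$ already at $T'$, so the ring at $T$ makes $h_2$ negative. By Observation 1, the left side of (2) is therefore
$$\gamma(B_u)\,\mathbb E\big[(\tilde C(I)^m-\tilde C(I/b)^m)\,g(\tilde\pi(I))\big].$$

The sums $S_A+D_A$ and $S_B+D_B$ never decrease. Hence $h_1-h_2$ is non-decreasing in $d$ and non-increasing in $y$. If $x$ has type 2, it follows that $h=h_2$ at all times up to $x$, for every $y$. Then $R(x)$ depends on $B$ only through the order of the rings within $B_l$. This order is independent of the event $b\in B_l$, whose probability is $\gamma(B_l)/\gamma(B_u)$. Also, $[N_A(x)]_{p_A}$ is constant while $h(N_A(x),0)=0$. So the last display equals
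$$m\,\mathbb E\int_0^\infty R(x)^{m-1}\,n_c(x)\,g([N_A(x)]_{p_A})\,dx,$$
where $n_c(x)$ is $K_A$ at type 2, $J_A$ at type 1, and zero otherwise. Equivalently, $n_c(x)$ counts the earlier rings whose deletion would raise $h(N_A(x),0)$ from $0$ to $1$. By Mecke's formula, the expression becomes
$$m\iint_{x_1<x}\mathbb E\Big[\mathbf 1\{h(N_A(x),0)=1\}\sum_{a\in O(N_A(x))}\gamma_a\,R^{a,x_1}(x)^{m-1}g([N_A(x)+\mathbf 1_a]_{p_A})\Big]dx_1\,dx.\tag{3}$$

Let $R^*$ be the integral for the ghost instance when the ghost rings only at $x_1$. We claim that $R^{a,x_1}(x)=R^*(x)$ in (3). If $a$ is deficient at time $x$, its added ring has the same effect as the ghost's ring on $h_1,h_2,J_A,K_A$ up to time $x$. Otherwise $a$ is unsaturated, so the effects on $h_2$ and $K_A$ agree. Moreover, $x$ then has type 2 after the ring of $a$ is added, and the ghost's ring can only make $h_1$ smaller. So $h=h_2$ up to time $x$ in both histories, and the claim follows.

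The indicator and the rates $\gamma_a$ in (3) form the intensity for $T$ to occur at $x$ through a ring of $a$. Hence (3) equals
$$m\int_0^\infty\mathbb E\big[\mathbf 1\{x_1<T\}\,R^*(T)^{m-1}g(\tilde\pi(I))\big]dx_1.$$
The ghost appears in $\tilde\pi(I^\varepsilon)$ exactly when it rings before $T$, and then the integrand of $\tilde C(I^\varepsilon)$ vanishes from $T$ on. Its first ring has density $\varepsilon e^{-\varepsilon x_1}$, and two rings before $T$ contribute $O(\varepsilon^2)$. Observation 1, applied at the time $T$ of $I^\varepsilon$, now gives the right side of (2). ∎

We return to the LCMM. All clocks now have rate one. The number $D_A(x)$ counts the vertices of $A$ that have not rung, and $J_A(x)$ counts those that have rung exactly once. Let $U_A,U_B$ count the unsaturated vertices, and let $\eta_j$ be the first time that $S_B=j$. With $\eta=\eta_{D_A(x)}$, put
$$f(x)=D_B(\eta)-S_A(x),\qquad r_1(x)=\frac{J_A(x)}{U_B(\eta)},\qquad r_2(x)=\frac{K_A(x)}{S_A(x)}.$$
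Lemma 4 takes the following form.

**Theorem 1.** *For a complete bipartite graph with independent exponential weights of mean one and any feasible capacities, the minimum weight of an LCMM has the same law as*
$$\int_0^\infty\big(r_2(x)\mathbf 1\{f(x)\ge0\}+r_1(x)\mathbf 1\{f(x)<0\}\big)\,dx.$$

From now on we identify $C$ with this integral and assume $t\le s$. Put $X_A=S_A+D_A$ and $X_B=S_B+D_B$. Then $f=X_B(\eta)-X_A$, so $f$ decreases in unit steps. Let $L=2\lceil\log^3n\rceil$.

**Observation 2.** *On $[0,2L]$, each of $D,S,U,X,J,K$, each difference of two of them, and each increment of these deviates from its mean by $\tilde O(1+\text{its standard deviation})$.*

Each is a sum of independent terms of size $\tilde O(1)$, one per vertex. The claim follows from Bernstein's inequality and a union bound over a grid of mesh $n^{-3}$. If the terms have one sign, the variance is $\tilde O(1+|\text{mean}|)$.

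**Step I.** We begin with $C_1=\int_0^\infty r_1\,dx$. By Lemma 4 with $l_b=0$ on $B$, it has the law of the minimum weight needed to cover $A$ alone. Put
$$\nu^2=\sum_{j=1}^s(\mathbb E\eta_j/j)^2.$$

**Lemma 5.** *For all feasible capacities, $d_K(C_1)\prec n^{-1/6}$ and $\nu^2\prec\operatorname{Var}C_1\prec\nu^2$.*

*Proof.* Let $\phi_j=\sum_{j<i\le s}1/i$ and $\psi_j=\phi_j-\phi_{j+1}$. For $0\le j<s$, let
$$w_j=1/U_B(\eta_j),\qquad q_j=(w_0+\dots+w_j)/(j+1).$$
Both $w$ and $q$ are non-decreasing with values in $[1/s,1]$. We have $\eta_{j+1}-\eta_j=w_jE'_j$, where the $E'_j$ are independent standard exponentials, independent of $w$. Thus $\nu^2=\sum_j(\mathbb Eq_j)^2\ge1/s$.

Put $M=\mathbb Eq_{s-1}$. Since $\mathbb Eq_{s-1-i}\ge M-i/s$, we also have $\nu^2\ge sM^3/8$. The two bounds together give
$$M\le2s^{-1/6}\nu.\tag{4}$$

Discarding the rings before time $y$ shows that $\mathbb P(\eta_j>y+y')\le\mathbb P(\eta_j>y)\mathbb P(\eta_j>y')$. So $\eta_j/\mathbb E\eta_j$ has a uniform exponential tail. By Jensen's inequality, $q_j\prec\mathbb Eq_j$.

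Next, $\phi_j\le\phi_0(s-j)/s$, so $\phi_jw_j\le2\phi_0\,q_{\lfloor(j+s-1)/2\rfloor}$. This and Chebyshev's sum inequality give
$$q_j,\ \ \phi_jw_j,\ \ \sum_j\frac{w_j}{j+1}\ \prec M,\qquad\qquad\sum_jq_j^2,\ \ \sum_j\phi_j^2w_j^2\ \prec\nu^2.\tag{5}$$

*The martingale.* We reveal the clocks of $B$ first and then those of $A$. Call the period with $D_A=j$ *phase* $j$. For $j\ge1$ its length is $E_j/j$, with independent standard exponentials $E_j$. The pair $(D_A,J_A)=(j,J)$ moves to $(j-1,J+1)$ at rate $j$ and to $(j,J-1)$ at rate $J$.

Given $B$, the expected remaining part of $C_1$ is $\sum_{i<j}q_i+Jq_j$. Indeed, this function has jumps $-J(w_j-q_j)/j$ and $-q_j$, so its drift is $-Jw_j$. The clocks of $A$ therefore contribute the quadratic variation
$$V_A=\int\big(Jq_j^2+J^2(w_j-q_j)^2/j\big)\,dx,$$
where the second term is absent in phase $0$. Also, $\mathbb E[C_1\mid B]=\sum_jq_j=\sum_j\phi_jw_j$.

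For the clocks of $B$, consider
$$\Psi=\int_0^\infty\phi_{S_B(y)}\,dy=\sum_{j=1}^s\frac{\eta_j}j,\qquad\delta_b(d)=\mathbb E\int_0^\infty\mathbf 1\{d_b+N_b(y)<u_b\}\,\psi_{S_B(d+N_B(y))}\,dy.$$
Here $\delta_b(d)$ is the drop in $\mathbb E\Psi$, for clocks started at $d$, caused by raising $d_b$ by one. It is non-increasing in $d$, it is $\tilde O(M)$ by (5), and the backward equation gives $\sum_b\delta_b(d)=\phi_{S_B(d)}$.

The remaining parts of $\Psi$ and of $\sum_j\phi_jw_j$ have the same conditional mean. So a ring of an unsaturated $b$ moves our martingale by $\phi_{S_B}/U_B-\delta_b$. The clocks of $B$ therefore contribute $V_1-V_2$, where
$$V_1=\int\sum_b\delta_b(N_B(y))^2dy,\qquad V_2=\sum_j\phi_j^2w_j^2E'_j,\qquad\mathbb EV_1=\operatorname{Var}\Psi.$$
By the Poincaré inequality, the Cauchy–Schwarz inequality and (5),
$$\operatorname{Var}\Psi\le2\,\mathbb E\iint_{y<y'}y\,\psi_{S_B(y)}\psi_{S_B(y')}U_B(y')\,dy\,dy'\prec\mathbb E\sum_j(\mathbb Eq_j)\,w_j\phi_j\prec\nu^2.$$

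*Concentration of the quadratic variation.* Adding a ring lowers $V_1$ by at most $2\max\delta_b$ times the amount by which it lowers $\Psi$. By (1), $\operatorname{Var}V_1\prec M^2\nu^2$. We claim that also
$$\operatorname{Var}\sum_j\alpha_jq_j^2\prec M^2\nu^2\quad\text{for fixed weights }0\le\alpha_j\le\phi_0.\tag{6}$$

To see this, write $\eta_{j+1}/(j+1)=q_j+\zeta_j$, where $\zeta_j=\sum_{i\le j}w_i(E'_i-1)/(j+1)$. In $\sum\alpha_jq_j\zeta_j$, the coefficient of $E'_i-1$ is $\tilde O(M\phi_iw_i)$, so this sum is $\tilde O(M\nu)$. Moreover, $\sum\zeta_j^2\prec\sum\phi_iw_i^2/(i+1)\prec M^2$. At a cost of $\tilde O(M\nu)$, we may thus replace $q_j$ in (6) by $\min(\eta_{j+1}/(j+1),M\log^\kappa n)$. Adding a ring increases no $\eta_j$, so (1) with $F=\Psi$ proves (6).

For $1\le j<s$, let $\ell_j=\min(j,s-j)$, so that $\ell_j/2\le j\phi_j\prec\ell_j$. Summing the phase lengths shows that $jx=j\phi_j+\tilde O(\sqrt{\ell_j})$ during phase $j$. By Observation 2, $J_A=xD_A+\tilde O(1+\sqrt{xD_A})$. Hence, during phase $j$,
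$$J_A=j\phi_j\big(1+\tilde O(\ell_j^{-1/2})\big).\tag{7}$$
In particular, every jump of the martingale is $\tilde O(M)$.

Put $c_j=\phi_jq_j^2+\phi_j^2(w_j-q_j)^2$. Phase $j\ge1$ contributes $E_jc_j(1+\tilde O(\ell_j^{-1/2}))$ to $V_A$, and phase $0$ contributes $\tilde O(M^2)$. We have $\sum c_j\prec\nu^2$, $\sum c_j^2\prec M^2\nu^2$ and $\sum1/\ell_j\prec1$. It follows that
$$V_A=\sum_jc_j+\tilde O(M\nu),\qquad V_2=\sum_j\phi_j^2w_j^2+\tilde O(M\nu).$$
The terms $\phi_j^2w_j^2$ cancel in $V_A-V_2$. For the other terms, we use the identity
$$2w_jq_j-q_j^2=(j+1)q_j^2-jq_{j-1}^2+(w_j-q_j)^2/j,$$
whose last two terms are absent for $j=0$. Summation by parts gives
$$V_A-V_2=-\sum_j\phi_{j+1}q_j^2+\tilde O(M\nu).$$

By (6), the total $V=V_1-V_2+V_A$ satisfies $\mathbb E|V-\mathbb EV|\prec M\nu$. Also, $\sigma^2:=\operatorname{Var}C_1=\mathbb EV\prec\nu^2$. Lemma 1 now yields
$$\big|\mathbb Ee^{i\theta(C_1-\mathbb EC_1)}-e^{-\theta^2\sigma^2/2}\big|\prec\theta^2M\nu+|\theta|^3M\nu^2.\tag{8}$$

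*Large frequencies.* By (6), $\sum q_j^2\ge\nu^2/2$ except with probability $\tilde O(M^2/\nu^2)$. Let $a_i=iw_{s-i}/s\prec M$. For $i\le s/2+1$, we have $q_{s-i}\le2\sum_{j\ge i}a_j/j$. Hardy's inequality and the monotonicity of $q$ give $\sum q_j^2\le32\sum a_i^2$. Since $a_i\le3a_{\lfloor i/2\rfloor}$ for $i\ge2$, the indices $i\le s/2$ carry a constant fraction of the last sum.

Condition on $B$ and on the order in which the clocks of $A$ ring. Then $C_1$ is a sum of independent exponentials. The first of them in phase $s-i$ has mean $J_Aw_{s-i}/s$, where $1\le J_A\le i$. By (7), this mean lies between $a_i/\log^\kappa n$ and $a_i$ for $i\le s/2$. Consequently $\nu^2\prec\sigma^2$, and
$$|\mathbb Ee^{i\theta C_1}|\le\exp(-\theta^2\nu^2/\log^\kappa n)+\tilde O(M^2/\nu^2)\quad\text{for }|\theta|\le\theta_0:=1/(M\log^\kappa n).$$
In Esseen's inequality, use (8) while $\theta\nu$ is below a large power of $\log n$, and use the last bound afterwards. We get $d_K(C_1)\prec M/\nu$, and (4) completes the proof. ∎

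**Step II.** We now account for covering $B$. Call the capacities *spread* if $\sum_{b\in B}\min(u_b,L/2)\ge s$. This holds, for example, whenever $s=t$.

**Observation 3.** *If the capacities are not spread, then $C=C_1$ outside a negligible event.*

Outside a negligible event, every clock of $B$ has rung between $1$ and $L/2$ times by time $\log^2n$. At that time $D_B=0$ and $S_B\le s-1$. So $f<0$ from the first ring of $A$ on.

**Lemma 6.** *If the capacities are feasible and spread, then $d_K(C)\prec n^{-1/4}$ and $1/n\prec\operatorname{Var}C\prec1/n$.*

*Proof.* Given $B$ and the order of the rings of $A$, the variable $C$ is a sum of $Z$ independent exponentials. Since $t\le s$, the integrand vanishes once every clock of $A$ has rung twice, so $\mathbb EZ\prec n$. Each vertex of $A$ needs an edge, so $\mathbb EC\ge s/t\ge1$. Two applications of the Cauchy–Schwarz inequality give $\operatorname{Var}C\ge(\mathbb EC)^2/\mathbb EZ$. Hence $1/n\prec\operatorname{Var}C$.

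By the Berry–Esseen theorem, it now suffices to find independent centered variables $\Lambda_v\prec1/n$, one per vertex, with
$$C=\text{constant}+\sum_v\Lambda_v+\tilde O(n^{-3/4}).\tag{9}$$

Outside a negligible event, $\eta_s\le L$ and the integrand vanishes after time $L$. The increase of $S_B$ from $j$ to $s$ comes from $U_B(\eta_j)$ clocks, each ringing $\tilde O(1)$ times. Since $J_A\le s-D_A$, this gives $r_1\prec1$. Also $r_2\le1$. We may therefore restrict the integral to $\mathcal I=[n^{-3/4},L]$.

*Linearization.* Bars denote means, and hats denote deviations from the mean. Quantities on $A$ are evaluated at $x$. Quantities on $B$ are evaluated at the time $y=y(x)$ defined by $\bar S_B(y)=\bar D_A=se^{-x}$, and are differentiated with respect to $y$. Put
$$z=\bar S_A,\quad\beta=\bar U_B,\quad e_A=\bar U_A-\bar D_A,\quad e_B=\bar U_B-\bar D_B,\quad\Theta=\hat D_A-\hat S_B.$$
On both sides, $\bar S'=\bar U$ and $\bar X'=e$. Also $\bar J_A=x\bar D_A$, $\bar K_A=x\bar U_A$ and $|y'|=\bar D_A/\beta$. The function $\bar S_B$ is concave, with $\bar S_B(y)\le sy$ and $\bar S_B(L)\ge s-1$. Hence, on $\mathcal I$,
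$$nx\prec z\le nx\prec\beta,\qquad e^{-x}\le y\le L,\qquad y\le|y'|,\qquad x|y'|\prec y.\tag{10}$$

By the Poincaré inequality and (10), $\operatorname{Var}\Theta\prec y\beta$. The processes $S_B,U_B,X_B$ change only at rings of unsaturated vertices, and the first two derivatives of their means are $O(\beta)$. For each such process $Q$ and $|\Delta|\le1$, Observation 2 gives
$$Q(y+\Delta)=\bar Q+\hat Q+\bar Q'\Delta+\tilde O\big(1+\sqrt{\beta|\Delta|}+\beta\Delta^2\big).$$
For $Q=S_B$, monotonicity first gives $\eta-y\prec\beta^{-1/2}$. The equation $S_B(\eta)=D_A$ then gives $\eta-y=\Theta/\beta+\tilde O(\beta^{-3/4})$. Therefore
$$Q(\eta)=\bar Q+\hat Q+\bar Q'\Theta/\beta+\tilde O(\beta^{1/4}).\tag{11}$$

Expanding the quotients, we obtain $r_i=\rho_i+\hat r_i+\tilde O(z^{-3/4})$, where
$$\rho_1=x|y'|,\quad\hat r_1=\frac{\hat J_A-\rho_1(\hat U_B+\bar U_B'\Theta/\beta)}{\beta},\qquad\rho_2=\frac{x\bar U_A}{z},\quad\hat r_2=\frac{\hat K_A-\rho_2\hat S_A}{z}.$$
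Each vertex contributes $\tilde O(1/z)$ to $\hat r_i$. Since $\int_{\mathcal I}z^{-1}dx\prec1/n$ and $\int_{\mathcal I}z^{-3/4}dx\prec n^{-3/4}$, the integral of $r_i$ over any fixed subinterval has the form (9).

With $\chi=e_B/\beta$, formula (11) also gives $f=f_0+\hat f+\tilde O(n^{1/4})$, where
$$f_0=\bar X_B-\bar X_A=\bar D_B-z,\qquad\hat f=\hat X_B-\hat X_A+\chi\Theta=\hat D_B-\hat S_A-(\bar D_B/\beta)\Theta.$$
Let $\lambda=-f_0'=e_A+e_B|y'|$ and $v=xe_A+ye_B$. The Poincaré inequality, (10) and direct substitution give, respectively,
$$\hat f\prec1+\sqrt v,\qquad v(1+|y'|)\prec\lambda,\qquad\rho_2-\rho_1=\frac xz\big(\lambda+f_0|y'|\big).\tag{12}$$

Let $\xi$ and $\xi_0$ be the points of $\mathcal I$ where $f$ and $f_0$ turn negative, taking the appropriate endpoint if there is no change of sign. It remains to show that $\int_{\xi_0}^{\xi}(r_2-r_1)\,dx$ has the form (9). The point $\xi$ need not be concentrated, because $\lambda$ can be small.

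Let $\mathcal W=\{x\in\mathcal I:|f_0(x)|\le\sqrt n\log^\kappa n\}$, with $\kappa$ so large that $f$ and $f_0$ have the same sign outside $\mathcal W$. Then $\mathcal W$ is an interval, it contains every point strictly between $\xi_0$ and $\xi$, and $\int_{\mathcal W}\lambda\,dx\prec\sqrt n$.

*The random part of $r_2-r_1$.* Linearizing the identity $S_A(r_2-r_1)=K_A-J_A+r_1(U_B(\eta)-S_A)$ gives
$$z(\hat r_2-\hat r_1)=(\hat K_A-\hat J_A)+\hat r_1(\beta-z)+\rho_1\big(\hat U_B-\hat D_B+e_B'\Theta/\beta+\hat f\big)-(\rho_2-\rho_1)\hat S_A.$$
Put $p=x\lambda+\sqrt n=xe_A+\rho_1e_B+\sqrt n$. On $\mathcal W$, each of the four terms is $\tilde O(\sqrt p)$:

- $K_A-J_A$ is a sum of non-negative terms with mean $xe_A$.
- $\hat r_1\prec\sqrt{\rho_1/\beta}+1/\beta$, and $\beta-z=e_B+f_0\prec\min(\beta,e_B+\sqrt n)$.
- $U_B-D_B$ is a sum of non-negative terms with mean $e_B$, and $-e_B\le e_B'\le e_B/y$. Combine these with $\rho_1\prec y\prec1$, $\Theta\prec1+\sqrt{y\beta}$ and (12).
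- $\rho_2-\rho_1\prec\min(1,p/z)$, and $\hat S_A\prec\sqrt z$.

By the Cauchy–Schwarz inequality for the measure $dx/x$,
$$\int_{\mathcal W}|\hat r_2-\hat r_1|\,dx\prec\frac1n\Big(\int_{\mathcal W}p\,\frac{dx}x\Big)^{1/2}\prec n^{-3/4}.$$

*The deterministic part of $r_2-r_1$.* We first show that $\hat f$ varies by $\tilde O(n^{1/4})$ on $\mathcal W$. This holds for $\hat X_A$ and $\hat X_B$, because $X_A$ and $X_B$ are sums of monotone terms and their means vary by $\tilde O(\sqrt n)$.

For $\chi\Theta$, note that $\chi=1-\bar D_B/\bar U_B$ is non-decreasing and $1$-Lipschitz in $y$, and that $\log\bar U_B$ is $1$-Lipschitz. Take two points of $\mathcal W$ whose $y$-values differ by $\Delta$. The integral of $\chi\bar U_B\,dy$ between them is $\tilde O(\sqrt n)$. With $\chi$ denoting the larger of the two values, two cases arise:

- $\Delta\le\chi/2$. Then $\chi\beta\Delta\prec\sqrt n$, and $\chi\Theta$ changes by $\tilde O(1+\Delta\sqrt\beta+\chi\sqrt{\beta\Delta})=\tilde O(n^{1/4})$.
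- $\Delta>\chi/2$. At each of the two points, integrate over the adjacent interval whose length is half the value of $\chi$ there. This gives $\chi^2\beta\prec\sqrt n$, and hence $\chi\Theta\prec n^{1/4}$, at both points.

Suppose that $\mathcal W$ contains an endpoint of $\mathcal I$. At the left endpoint, $\bar D_B=f_0+z\prec\sqrt n$, so the second formula for $\hat f$ gives $\hat f\prec n^{1/4}$. At the right endpoint, $\bar X_B\le s+1$, so only $\tilde O(\sqrt n)$ vertices of $A$ have capacity above $1$. There $v\prec\sqrt n$, and again $\hat f\prec n^{1/4}$. Thus $f-f_0\prec n^{1/4}$ throughout $\mathcal W$, which forces $f_0\prec n^{1/4}$ between $\xi_0$ and $\xi$. By (12), $\int_{\xi_0}^\xi(\rho_2-\rho_1)\,dx\prec n^{-3/4}$. The same bound is trivial if $\mathcal W$ is empty.

Otherwise $f_0(\xi_0)=0$ and $f(\xi)=-1$, so $f_0(\xi)=-\hat f(x)+\tilde O(n^{1/4})$ for every $x\in\mathcal W$. Let $\omega=\int_{\mathcal W}(1+|y'|)\,dx\prec1$. By (12),
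$$f_0(\xi)^2\,\omega\prec\int_{\mathcal W}(v+\sqrt n)(1+|y'|)\,dx\prec\sqrt n,$$
and so $f_0(\xi)\,\omega\prec n^{1/4}$. Both $x/z$ and its derivative are $\tilde O(1/n)$, since $0\le z-x\bar U_A\le sx^2$. The last formula in (12) now gives
$$\int_{\xi_0}^{\xi}(\rho_2-\rho_1)\,dx=-\frac{\xi_0}{z(\xi_0)}f_0(\xi)+\tilde O\Big(\frac{|f_0(\xi)|\,\omega}n\Big)=\frac{\xi_0}{z(\xi_0)}\hat f(\xi_0)+\tilde O(n^{-3/4}).$$
This has the form (9). ∎

We finally show that the exponent $1/6$ cannot be improved.

**Lemma 7.** *For every large $n$, there are part sizes and feasible capacities with $d_K(C)\ge n^{-1/6}\log^{-\kappa}n$.*

*Proof.* Let $B$ consist of $m$ vertices of capacity $1$ and one vertex $b_0$ of capacity $n$. Let $A$ consist of $m+j$ vertices of capacity $1$, where $n=2m+j+1$. Denote the minimum weight by $C^{(j)}$.

Apply Theorem 1 with $A$ and $B$ exchanged. Then $f=j-\max(N_{b_0},1)$. Let $j_0=\lceil\log^2n\rceil$. Outside a negligible event, every other clock of $B$ has rung twice by the time $b_0$ rings $j_0+1$ times. From then on, the integrand is $N_{b_0}/(m+N_{b_0})$ while $N_{b_0}\le j$, and zero afterwards. Up to a negligible event, therefore,
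$$C^{(j)}=Y+\sum_{i=j_0+1}^{j}\frac{i}{m+i}E_i,\qquad C^{(j_0)}=Y,$$
where $Y$ and the standard exponentials $E_i$ are independent.

The instance with $j=j_0$ is spread. By Lemma 6, $d_K(Y)\prec n^{-1/4}$ and $\operatorname{Var}Y\prec1/n$. Choose $j\sim n^{1/3}\log^\kappa n$, of the required parity, so that the variance of the sum is at least $\operatorname{Var}Y$. That variance has order $j^3/n^2$.

Replace $Y$ by a normal variable with the same mean and variance, which changes $d_K$ by $\tilde O(n^{-1/4})$. Let $Z$ be the standardized total, $\varphi$ its characteristic function, and $c_i$ the coefficient of $E_i$ in $Z$. Then $\max c_i\to0$, and $\sum c_i^3$ has order $j^{-1/2}$. We have $|\varphi(\theta)|\to e^{-\theta^2/2}$. The argument of $\varphi(\theta)$ is $\sum_i(\arctan(\theta c_i)-\theta c_i)$, which is asymptotic to $-\theta^3\sum c_i^3/3$ and no larger in absolute value. By dominated convergence,
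$$\mathbb E\big[Ze^{-Z^2/2}\big]=\frac1{\sqrt{2\pi}}\int\theta e^{-\theta^2/2}\operatorname{Im}\varphi(\theta)\,d\theta\ \sim\ -\frac{\sum c_i^3}{3\sqrt{2\pi}}\int\theta^4e^{-\theta^2}d\theta.$$
The function $xe^{-x^2/2}$ has bounded variation and has mean zero under the standard normal law. So $d_K(Z)$ is at least a constant times $j^{-1/2}$, which dominates the error $\tilde O(n^{-1/4})$. ∎

For spread capacities we have $\mathbb E\eta_s\prec1$, and hence $1/s\le\nu^2\prec1/n$. Lemmas 5–7 and Observation 3 now give our main result.

**Theorem 2.** *There is an absolute constant $\kappa$ such that the following holds for all large $n$. Let $G=(A\cup B,E)$ be a complete bipartite graph with $|A|\ge|B|$, $|A|+|B|=n$, and independent exponential weights of mean one. For all feasible capacities, the minimum weight $C$ of an LCMM satisfies*
$$d_K(C)\le n^{-1/6}\log^\kappa n\qquad\text{and}\qquad\nu^2\log^{-\kappa}n\le\operatorname{Var}C\le\nu^2\log^\kappa n.$$
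*For some part sizes and feasible capacities, all but one of them equal to $1$, we have $d_K(C)\ge n^{-1/6}\log^{-\kappa}n$.*
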